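\documentclass[aps,prb,onecolumn,nobibnotes]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cas}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\un}{\underline{n}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}:}
\newcommand{\fin}{\hfill$\square$\par\medskip}

\begin{document}
\title{Ramp and plateau of the spectral form factor beyond all orders in kicked many-body systems with random phases and no time-reversal symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, within the random phase approximation, the spectral form factor $K(t)$ of a kicked system in the unitary class follows random matrix theory beyond all orders in the inverse Hilbert space dimension $1/\N$. The Floquet operator is $VW$, where $V$ is a fixed unitary matrix and $W$ is diagonal with independent uniform phases. We assume that the entries of $V$ are at most $1/\Omega$, where $\Omega\le\N^{1/4}$ outgrows every power of $\ln\N$. We also assume that the two transfer matrices governing the leading-order form factor have norm gaps of at least $\Omega^{-o(1)}$. Then $K(t)=\min(t,\N)$, with an error smaller than every power of $1/\N$, at each positive integer time outside two windows of width $\N\Omega^{-c}$ around $t=0$ and $t=\N$. No time average is taken, and $t$ has no upper limit. The proof uses no expansion in permutations. The Casimir operator of the unitary group commutes with translations of the phases, and this lets us raise a weak estimate on eigenvectors to an arbitrarily high power. We verify the assumptions for lattice fermion kicks with complex hopping and generic couplings: with pairing in every dimension, and with conserved particle number at nontrivial filling in two or more dimensions.
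\end{abstract}
\maketitle

\section{Introduction}
Chaotic quantum systems are expected to have the spectral correlations of random matrix theory (RMT) \cite{BGS}. For a Floquet operator $U$ of dimension $\N$, the standard test is the spectral form factor (SFF) $K(t)=\E|\tr U^t|^2$. The circular unitary ensemble (CUE) gives $K(t)=\min(t,\N)$, a linear ramp that turns into a plateau at the Heisenberg time $t=\N$. For systems with a classical limit, periodic orbit theory accounts for the ramp order by order in $t/\N$ \cite{Berry,SR,Muller}. The plateau is invisible in that series and needs a separate resummation \cite{Heusler}.

For many-body systems without a classical limit, Kos, Ljubotina and Prosen \cite{KLP} introduced the random phase approximation (RPA), which treats the eigenphases of the interaction as independent random variables. Roy and Prosen \cite{RP} expressed the leading order of the SFF through a Markov matrix $\M$. Kumar, Prosen and Roy \cite{KPR} computed the next order in all three Dyson classes. Without time reversal they met a second transfer matrix $\tilde\M$, and they found that the universal term of order $t^2/\N$ cancels. Their calculation keeps selected permutations and does not bound the rest. They point to the complete SFF in the ergodic phase as a further goal.

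The same ensemble appears in the theory of quantum maps and graphs \cite{Zirnbauer,Tanner}. Tanner conjectured that a sufficiently large gap of $\M$ gives the RMT form factor at every value of $t/\N$; see the review \cite{BG}. Supersymmetric calculations support this picture \cite{GA}. In the unitary class they place the nonuniversal corrections near $t=0$ and $t=\N$ \cite{KM,AA}. Rigorous results have a different range. Solvable circuits give the ramp at fixed time in a limit of large size or large local dimension \cite{BKP,CDC}. The estimates for Wigner matrices in \cite{CES}, and for random quantum graphs in \cite{MO}, stop a power of the dimension short of the Heisenberg scale. Local universality has recently been proved for Anderson models, whose randomness is also diagonal \cite{YY}. A local limit theorem, however, determines the SFF only after an average over of order $\N$ times, and only up to an error $o(\N)$. It does not see the correlations between distant levels that contribute at a single time.

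Here we determine $K(t)$ at single times for the RPA in the unitary class. Our assumptions are that $V$ has small entries and that $\M$ and $\tilde\M$ have gaps. Outside two windows around $t=0$ and $t=\N$, whose width is a vanishing fraction of $\N$, we show that $K(t)$ differs from $\min(t,\N)$ by less than any power of $1/\N$. Thus the cancellation found in \cite{KPR} persists to every order, and the plateau holds at all later times. We know of no earlier result of this precision on the Heisenberg scale for a model without unitary invariance.

Several ingredients have precedents. That a diagonal perturbation acts like an invariant one in a chaotic eigenbasis goes back to level dynamics \cite{Pechukas}, and it is used rigorously in \cite{YY}. Tracking Hadamard squares and fourth moments of resolvent rows along a flow is the strategy of \cite{YY} and of the works credited there. Our flow is the Schur complement map between unitary groups \cite{Neretin}. Our formula for the heat flow is of Br\'ezin--Hikami type \cite{BH,FKLZ}. The step responsible for the precision is the identity (\ref{key}) for all powers of the Casimir operator.

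Section \ref{models} states the main theorems, and Sec.~\ref{outline} reduces the first of them to three estimates. These are proved in Secs.~\ref{closing}--\ref{ramp}. Section \ref{fermions} treats lattice fermions, and Sec.~\ref{concl} lists what remains open. Two martingale computations are placed in appendices.

\section{Models and observables of interest}\label{models}
One period of a kicked system is $U=VW$, with $V=e^{-i\hat H_1}$ and $W=e^{-i\hat H_0}$. We label the eigenstates of $\hat H_0$ by $x=1,\dots,\N$. The RPA is part of our definition of the model: $W=\mathrm{diag}(w_x)$, with the $w_x$ independent and uniform on the unit circle. The kick $V$ is deterministic. For integer $t\ge1$,
\begin{equation}
K(t)=\E\,\Phi(VW),\qquad \Phi(U)=\tr U^t\,\tr U^{-t}.
\end{equation}
We write $*$ for entrywise conjugation and $\bullet$ for the entrywise product. The transfer matrices of \cite{KPR} are
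\begin{equation}
\M=V\bullet V^*,\qquad \tilde\M=V\bullet V^\dagger .
\end{equation}
Let $\Pi$ be the orthogonal projector on the constant vector, and let $\|\cdot\|$ be the operator norm. We consider a sequence of kicks with $\N\to\infty$, together with numbers $\Omega\le\N^{1/4}$ and $0<\gamma<1$ depending on $\N$, such that
\begin{align}
&\max_{x,y}|V_{xy}|\le1/\Omega, && \ln\Omega/\ln\ln\N\to\infty, \tag{A1}\\
&\|\M-\Pi\|\le1-\gamma,\quad\|\tilde\M\|\le1-\gamma, && \ln(1/\gamma)/\ln\Omega\to0. \tag{A2}
\end{align}
By (A1), one kick spreads each basis state over many others. The gap of $\M$ excludes conserved diagonal observables. The gap of $\tilde\M$ excludes symmetric $V$, that is, time reversal.

\head{Theorem 1} Assume (A1) and (A2), and put $\delta=\Omega^{-1/2000}$. For every $D>0$ and all sufficiently large $\N$,
\begin{equation}\label{main}
\big|K(t)-\min(t,\N)\big|\le\exp\!\big[-(\ln\N)^D\big]
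\end{equation}
for every integer $t$ with
\begin{equation}\label{times}
t\ge\delta\N\qquad\text{and}\qquad|t-\N|\ge\delta\N .
\end{equation}

\medskip
In particular, (\ref{main}) holds at $t=\lfloor\tau\N\rfloor$ for every fixed positive $\tau\ne1$. Some early times have to be excluded, since $K(1)=\tr\M$. We have not optimized the exponent in $\delta$.

Our examples are spinless fermions on the torus $(\mathbb Z/L\mathbb Z)^d$, with $W$ diagonal in the occupation basis $|\un\rangle$. With $\mu$ running over the $d$ unit vectors and real couplings, the kick is generated by
\begin{equation}\label{H1}
\hat H_1=\sum_{r,\mu}\big(-J\hat c_r^\dagger\hat c_{r+\mu}-ig\,\hat c_r^\dagger\hat c_{r+2\mu}+\Delta\hat c_r^\dagger\hat c_{r+\mu}^\dagger+\Delta'\hat c_r^\dagger\hat c_{r+2\mu}^\dagger+\mathrm{h.c.}\big).
\end{equation}
For $d=1$ this is the kick used in \cite{KPR} to break time reversal.

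\head{Theorem 2} In each of the following cases there are constants $a,a'>0$ such that (A1) and (A2) hold as $L\to\infty$ with $\gamma=a'L^{-d-2}$. Hence Theorem 1 applies.

(a) $d\ge1$, Lebesgue-almost every $(J,g,\Delta,\Delta')$, and either fermion parity sector, with $\Omega=e^{aL^d}$.

(b) $d\ge2$, $\Delta=\Delta'=0$, Lebesgue-almost every $(J,g)$, and sectors of fixed particle number whose filling stays away from $0$ and $1$, with $\Omega=e^{aL^{d-1}}$.

\section{Outline of the results}\label{outline}
\subsection{Conventions}
An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $D$, it fails with probability at most $\exp[-(\ln\N)^D]$ for large $\N$. An intersection of polynomially many such events again holds w.o.p. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le\Omega^\epsilon Y$ w.o.p.\ for every $\epsilon>0$. Fixed powers of $\ln\N$ and of $1/\gamma$ are $\prec1$. All estimates are uniform in indices and spectral parameters, and depend on $V$ only through $\Omega$ and $\gamma$. The letters $C,c$ denote positive constants.

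We use the matrix Freedman inequality \cite{Tropp}. Let $Y_j$ be a martingale of matrices of size at most $\N$, with $Y_0=0$ and increments $\Delta Y$ of norm at most $\sigma$. Its two variations are the sums of the conditional means of $\Delta Y\Delta Y^\dagger$ and of $\Delta Y^\dagger\Delta Y$. The probability that $\|Y_j\|$ reaches $a\sigma$ while both variations have norm at most $\sigma^2$ is at most $2\N\exp[-a^2/(2+2a/3)]$. Consequently, if the increments are $\prec\sigma$ and the variations are $\prec\sigma^2$, then $Y_j\prec\sigma$. We always stop a martingale when one of the stated bounds fails.

\subsection{Eigenvectors and level density}
Let $U\psi_a=\lambda_a\psi_a$, with the $\psi_a$ orthonormal, and put $G(z)=(1-zU)^{-1}$. On $\mathbb C^\N\otimes\mathbb C^\N$ define
\begin{equation}\label{Kdef}
\K=1+\mathrm{Swap}-(\N+1)\sum_x|xx\rangle\langle xx|,\qquad
\kappa=\max_{a,b,c,d}\big|\langle\psi_a\otimes\psi_b|\K|\psi_c\otimes\psi_d\rangle\big| .
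\end{equation}
The number $\kappa$ measures how far the sums $(\N+1)\sum_x\psi_a^*(x)\psi_b^*(x)\psi_c(x)\psi_d(x)$ are from the value $\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$ given by Wick's rule.

\head{Theorem 3} Assume (A1) and (A2).

(a) $\kappa\le\Omega^{-1/150}$ w.o.p.

(b) Fix $\epsilon>0$ and let $n$ be an integer with $\Omega^\epsilon\le n\le\Omega$. Then w.o.p.
\begin{equation}\label{local}
|\tr G(z)-\N|\le\N n^{-1/3}+\frac{2n}{1-|z|}\qquad\text{for all }|z|<1.
\end{equation}

\medskip
Since $\re\tr(2G-1)=\sum_a(1-|z|^2)/|1-z\lambda_a|^2$, taking $|z|=1-1/\N$ in (\ref{local}) shows that
\begin{equation}\label{count}
\text{every arc of length $1/\N$ contains at most $Cn$ eigenvalues.}
\end{equation}

\subsection{Powers of the Casimir operator}
For a rational function $f$ of a matrix, let $\partial_Xf(U)=\frac{d}{d\varepsilon}f(U+\varepsilon UX)|_{\varepsilon=0}$, and write $\partial_{xy}$ when $X=|x\rangle\langle y|$. The Casimir operator $\Cas=\sum_{x,y}\partial_{xy}\partial_{yx}$ is minus the Laplacian of $U(\N)$, and it commutes with every $\partial_X$. Put $T=\max(t,\N)$.

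\head{Theorem 4} Assume (A1) and (A2), and fix $D$. For large $\N$, all $1\le k\le(\ln\N)^D$ and all $t\ge1$,
\begin{equation}\label{powers}
\big|\E\,(\Cas^k\Phi)(VW)\big|\le C\N^2\big(\Omega^{-1/200}T^2\big)^k .
\end{equation}

\subsection{Relaxation under the heat flow}
The function $\Phi-\min(t,\N)$ is a combination of characters with Casimir eigenvalues at least $2t(|t-\N|+1)$. At the times (\ref{times}), this is far above the rate $\Omega^{-1/200}T^2$ in (\ref{powers}). That comparison explains both Theorem 1 and its two windows. Individual characters can be very large, so we use the following pointwise statement in place of the gap. Put $s_*=\delta^{-7}T^{-2}$.

\head{Theorem 5} Let $\Omega$ be as in (A1), let $t$ satisfy (\ref{times}), and let $U$ be any unitary matrix satisfying (\ref{local}) with $n=\lceil\delta^{-4}\rceil$. For large $\N$ and $s_*\le s\le s_*/\delta$,
\begin{equation}\label{relax}
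\big|(e^{-s\Cas}\Phi)(U)-\min(t,\N)\big|\le C\N^6\exp(-\delta^{-5}/4).
\end{equation}

\medskip
Theorem 5 gives the RMT value after a short heat flow. Theorem 4 allows us to extrapolate back to $s=0$.

\section{Closing the basis states one at a time}\label{closing}
Order the basis states uniformly at random, independently of $W$. At \emph{level} $n$, the first $\N-n$ states are \emph{closed} and the remaining set $I_n$ is \emph{open}. The level decreases from $\N$ to $0$, and a phase is revealed when its state is closed. Let $P_n$ project on $I_n$, put $W_n=W(1-P_n)$, and define
\begin{equation}
R_n(z)=zV(1-W_nzV)^{-1}.
\end{equation}
Then $R_\N=zV$ and $R_0W=G-1$. Closing $k\in I_n$ is a rank-one update:
\begin{equation}\label{step}
R_{n-1}=R_n+\xi\,R_n|k\rangle\langle k|R_n,\qquad \xi=\frac{w_k}{1-w_k(R_n)_{kk}} .
\end{equation}
In particular, $R_n(z)$ exists almost surely for each fixed $z$ with $|z|=1$. Given the past, $k$ is uniform in $I_n$ and $w_k$ is uniform on the circle. Let $\xi,\xi'$ belong to two spectral parameters, with both diagonal entries of modulus less than one. Averaging over $w_k$ gives
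\begin{equation}\label{xi}
\E\,\xi=\E\,\xi\xi'=0,\qquad \E\,\xi\xi'^*=\frac1{1-R_{kk}R'^*_{kk}} .
\end{equation}
For $|z|=1$, the relation $R_n=(1+R_nW_n)zV$ yields
\begin{equation}\label{ward}
H:=R_nP_nR_n^\dagger=1+R_nW_n+(R_nW_n)^\dagger ,
\end{equation}
and likewise for $R_n^T$. Thus the block $S_n(z)$ of $R_n(z)$ on $I_n\times I_n$ is unitary. It is the scattering matrix of the open states.

\head{Lemma 1} Fix $\epsilon>0$, and let $\Omega^\epsilon\le n_0\le\Omega$ and $|z|=|z'|=1$. Every entry of $R_n(z)$ is $\prec n_0^{-1/2}$ at all levels $n\ge n_0$. At level $n_0$, let $S$ be $S_{n_0}(z)$ or its transpose, and let $S'$ be $S_{n_0}(z')$ or its transpose. Put $A=S\bullet S'^*$ and $\alpha=n_0^{-1}\sum_{x,y}A_{xy}$, and let $\Pi$ refer to $I_{n_0}$. Then
\begin{equation}
\|A-\alpha\Pi\|\prec n_0^{-1/12}.
\end{equation}
If exactly one of $S,S'$ is transposed, then also $\alpha\prec n_0^{-1/12}$.

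\medskip
The proof is in App.~\ref{appA}. From now on let $m=\lfloor\Omega^{1/3}\rfloor$. For $z_1,\dots,z_4$ on the unit circle, put $\Psi_i=R_m(z_i)P_m$ and
\begin{equation}
\Theta=\N^{-2}(\Psi_3\otimes\Psi_4)^\dagger\,\K\,(\Psi_1\otimes\Psi_2).
\end{equation}
The separate terms in its squared Hilbert--Schmidt norm can be of order $m^{-2}$. They cancel at that order.

\head{Lemma 2} $\|\Theta\|_\HS^2\prec m^{-2-1/12}$.

\medskip
This is proved in App.~\ref{appB}. To pass below level $m$, fix $z$ on the circle and define vectors $u_y\in\mathbb C^{I_m}$, one for each open $y$. At level $m$ they are $u_y=|y\rangle$. When $k$ is closed, $u_y$ is replaced by $u_y+\xi S_{ky}u_k$. By (\ref{step}),
\begin{equation}\label{transfer}
R_n|y\rangle=R_mu_y\qquad(n\le m,\ y\in I_n).
\end{equation}

\head{Lemma 3} Let $n_0=\lceil m^{1/200}\rceil$. Let $a\in\mathbb C^{I_m}$ be a unit vector that is conditionally independent of the later steps, given the history at level $m$. Then w.o.p.\ $|a^\dagger u_y|\le2$ for all $y\in I_{n_0}$ at level $n_0$.

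\head{Proof} Put $v_y=a^\dagger u_y$ and $\rho=n_0^{1/5}$, and stop if $\|v\|>\rho$. By Lemma 1 we may assume that the entries of $S$ are at most $n_0^{-2/5}$. The increments $\xi v_kS_{ky}$ of $v_y$ are centered, of size at most $2n_0^{-1/5}$, and have total variance $\prec n_0^{-2/5}$. Hence w.o.p.\ all $|v_y|\le2$ up to the stopping level.

By unitarity of $S$, the increment of $\|v\|^2$ is
\[
|v_k|^2\big[|\xi|^2(1-|S_{kk}|^2)-1\big]+2\re\Big(\xi v_k\sum_{y\ne k}S_{ky}v_y^*\Big).
\]
It is centered by (\ref{xi}), and bounded by $C(|v_k|+|(Sv^*)_k|)\le C\rho$. Its conditional variance at level $n$ is at most $C\rho^2/n$. Therefore $\|v\|^2\prec\rho$, and w.o.p.\ the process is never stopped. \fin

\section{Proof of Theorem 3}
Suppose that the entries of $R_n(z)$ are at most $n^{-2/5}$. Then $(1-W_nzV)^{-1}=1+W_nR_n$ has norm at most $\N$. Moving $z$ by $\N^{-20}$ therefore preserves invertibility and changes $R_n$ by $O(\N^{-18})$. A union bound over a net lets us use the entry bound of Lemma 1, and (\ref{quartic}) below, for all spectral parameters on the circle at once.

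\subsection{Level density}
By Lemma 1 and the maximum principle, w.o.p.\ all entries of $R_n(z)$ are at most $n^{-1/3}$ for $|z|\le1$. Hence $|\tr R_nW|\le\N n^{-1/3}$. For $|z|<1$, the difference $R_0-R_n$ has rank at most $n$ and norm at most $2/(1-|z|)$. Since $R_0W=G-1$, part (b) follows.

\subsection{Eigenvectors}
Take $n_0$ as in Lemma 3. Choose $y_1,\dots,y_4\in I_{n_0}$ by prescribing their ranks in that set. Let $u_i$ be the vector $u_{y_i}$ at level $n_0$ for the parameter $z_i$. Put $Y=(u_1\otimes u_2)(u_3\otimes u_4)^\dagger$ if all $\|u_i\|\le2\sqrt m$, and $Y=0$ otherwise. Applying Lemma 3 to the basis vectors shows that the first case holds w.o.p.

Let $Y'$ be an independent copy of $Y$, given the history at level $m$. Apply Lemma 3 with $a=u_i'/\|u_i'\|$. This gives $|\tr Y^\dagger Y'|\le256m^2$ w.o.p., while $|\tr Y^\dagger Y'|\le256m^4$ always.

Condition on the history at level $m$, which fixes $\Theta$, and regard $Y$ as a vector. The positive operator $\E(|Y\rangle\langle Y|)^{\otimes p}$ has squared Hilbert--Schmidt norm $\E|\tr Y^\dagger Y'|^{2p}$. Its operator norm is no larger than its Hilbert--Schmidt norm, so
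\begin{equation}
\E|\tr\Theta Y|^{2p}\le\|\Theta\|_\HS^{2p}\,\big(\E|\tr Y^\dagger Y'|^{2p}\big)^{1/2}.
\end{equation}
Divide by $\|\Theta\|_\HS^{2p}$, remove the conditioning by Jensen's inequality, and take $p=\lceil(\ln\N)^D\rceil$. The resulting moment is at most $2(16m)^{2p}$. Markov's inequality gives $\tr\Theta Y\prec m\|\Theta\|_\HS$. Write $\phi_i=R_{n_0}(z_i)|y_i\rangle$. By (\ref{transfer}) and Lemma 2,
\begin{equation}\label{quartic}
\langle\phi_3\otimes\phi_4|\K|\phi_1\otimes\phi_2\rangle\prec\N^2m^{-1/24},
\end{equation}
simultaneously for all $y_i\in I_{n_0}$ and all $|z_i|=1$.

The eigenvalue equation can be written as
\[
\psi_a=\sum_{y\in I_{n_0}}w_y\psi_a(y)\,R_{n_0}(\lambda_a^{-1})|y\rangle .
\]
Given $W$, choose four eigenvectors attaining $\kappa$. The set $I_{n_0}$ is independent of $W$, so each sum $\sum_{y\in I_{n_0}}|\psi_a(y)|$ has conditional mean at most $n_0/\sqrt\N$. With conditional probability at least $1/2$, all four sums are at most $8n_0/\sqrt\N$. Since $\kappa$ depends only on $W$, (\ref{quartic}) implies $\kappa\prec n_0^4m^{-1/24}$, at the cost of doubling the failure probability. Part (a) follows because $\frac13(\frac1{24}-\frac1{50})>\frac1{150}$. \fin

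\section{Proof of Theorem 4}
Define
\begin{equation}
\D=\Cas+\Big(\sum_x\partial_{xx}\Big)^2-(\N+1)\sum_x\partial_{xx}^2 .
\end{equation}
The operators $\Cas$ and $\partial_{xx}$ all commute. Hence every term of $\D^k-\Cas^k$ has some $\partial_{xx}$ as its leftmost factor. At the point $VW$, this is a derivative with respect to the phase of $w_x$, and its average is zero. We obtain the exact identity
\begin{equation}\label{key}
\E\,(\Cas^k\Phi)(VW)=\E\,(\D^k\Phi)(VW)\qquad\text{for all }k .
\end{equation}

The coefficient tensor of $\D$ is the operator $\K$ of (\ref{Kdef}). Let $\psi_a$ be the eigenbasis of the matrix at which we evaluate, and keep it fixed while differentiating. Writing $\partial^{ac}$ for the derivative along $|\psi_a\rangle\langle\psi_c|$, we have
\[
\D=\sum_{a,b,c,d}\langle\psi_a\otimes\psi_b|\K|\psi_c\otimes\psi_d\rangle\,\partial^{ac}\partial^{bd}.
\]
Let $[f]_j$ be the sum of $|\partial^{a_1c_1}\cdots\partial^{a_jc_j}f|$ over all $2j$ indices. Then
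\begin{equation}\label{Dk}
|\D^k\Phi|\le\kappa^k[\Phi]_{2k}.
\end{equation}

To estimate the right side, use
\[
\tr U^{\pm t}=\pm\oint_{|z|=e^{\mp1/T}}z^{\mp t}\tr G(z)\,\frac{dz}{2\pi iz},
\]
where $|z^{\mp t}|\le e$. Since $\partial_XG=(G-1)XG$, a $j$th derivative of $\tr G$ is a sum of $j!$ traces. In each of them the $j$ directions alternate with $j+1$ factors $G$ or $G-1$. These factors are diagonal in the eigenbasis, with entries at most $\zeta_a=1+|1-z\lambda_a|^{-1}$ in modulus. Hence, for $j\ge1$,
\[
[\tr G]_j\le j!\,\Big(\sum_a\zeta_a^2\Big)\Big(\sum_a\zeta_a\Big)^{j-1}.
\]
The mean of $\zeta_a^2$ over either contour is at most $CT$. Put $\Sigma=1+T^{-1}\sup_z\sum_a\zeta_a$, with the supremum over both contours. Then $[\tr U^{\pm t}]_j\le C\N j!(\Sigma T)^j$, and this also holds for $j=0$. By Leibniz's rule and (\ref{Dk}),
\begin{equation}\label{pointwise}
|\D^k\Phi|\le C\N^2(2k+1)!\,(\kappa\Sigma^2T^2)^k .
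\end{equation}

We always have $\kappa\le\N+3$ and $\Sigma\le C\N$. On the event (\ref{count}), $\sum_a\zeta_a\le Cn(T+\N\ln\N)$ for every $T\ge\N$. As $\epsilon$ in Theorem 3(b) is arbitrary, $\Sigma\prec1$. Now average (\ref{pointwise}) and use Theorem 3(a). Since $k\le(\ln\N)^D$, the exceptional event contributes negligibly, and $(2k+1)!\le(Ck^2)^k$ is absorbed by the margin between $1/150$ and $1/200$. With (\ref{key}), this proves (\ref{powers}). \fin

\section{Ramp and plateau}\label{ramp}
\subsection{Proof of Theorem 5}
By continuity we may assume that the eigenvalues are distinct. Let $\mathsf V(\lambda)=\prod_{a<b}(\lambda_a-\lambda_b)$. On class functions, $\Cas$ acts as
\[
\Cas f=\mathsf V^{-1}\Big[\sum_a\Big(\lambda_a\partial_{\lambda_a}-\tfrac{\N-1}2\Big)^2-\sum_{j=0}^{\N-1}\Big(j-\tfrac{\N-1}2\Big)^2\Big]\mathsf Vf .
\]
If $\prod_c\lambda_c^{j_c}$ is a monomial of $\mathsf V$ and $a\ne b$, its product with $(\lambda_a/\lambda_b)^t$ is an eigenfunction of the bracket, with eigenvalue $2t^2+2t(j_a-j_b)$. Put $y=2st$ and $q=e^{-y}$. It follows that
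\begin{equation}
e^{-s\Cas}\Phi=\N+q^t\sum_{a\ne b}\Big(\frac{\lambda_a}{\lambda_b}\Big)^t\,
\frac{\mathsf V(\lambda_a\to q\lambda_a,\ \lambda_b\to\lambda_b/q)}{\mathsf V(\lambda)} .
\end{equation}
With $\chi(u)=\det(u-U)$, define
\[
f_+(u)=u^t\frac{\chi(qu)}{\chi(u)},\qquad f_-(v)=v^{-t}\frac{\chi(v/q)}{\chi(v)},\qquad
F(u,v)=f_+(u)f_-(v)\Big[\frac{q}{(v-qu)^2}-\frac{q}{(1-q)^2uv}\Big].
\]
The last bracket equals $-q(v-u)(v-q^2u)/[(1-q)^2uv(v-qu)^2]$. Cancelling linear factors shows that the $(a,b)$ summand is the residue of $F$ at $(u,v)=(\lambda_a,\lambda_b)$, and that the residue vanishes for $a=b$. There is no pole at $u=0$ and no residue at $v=\infty$. Hence
\begin{equation}\label{contour}
e^{-s\Cas}\Phi=\N-q^t\oint_{|u|=e^{\rho}}\oint_{|v|=e^{-\rho'}}F(u,v)\,\frac{dv\,du}{(2\pi i)^2},
\qquad\rho,\rho'>0,\quad\rho+\rho'<y .
\end{equation}

If $t>\N$, we take $\rho=\rho'=y/4$. If $t<\N$, we take $\rho=3y/4$ and shrink the $v$ contour to $\rho'=3y/4$, crossing the double pole at $v=qu$. Since $f_+(u)f_-(qu)=q^{-t}$, this pole contributes
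\[
-\oint_{|v|=e^{-y/4}}\frac{f_-'(v)}{f_-(v)}\frac{dv}{2\pi i}=t-\N
\]
by the argument principle. In both cases $e^{-s\Cas}\Phi-\min(t,\N)$ is the double integral term of (\ref{contour}) with $\rho=\rho'$ and $(t-\N)(2\rho-y)=-|t-\N|y/2$.

The conditions (\ref{times}) give $t\ge\delta T$ and $|t-\N|\ge\delta T/2$. Therefore
\begin{equation}\label{ybounds}
2\delta^{-6}/T\le y\le2\delta^{-8}/T\le1,\qquad |t-\N|y\ge\delta^{-5}.
\end{equation}
For real $\eta>0$ and $\varphi$, we have
\[
|\chi(e^{\eta+i\varphi})|=e^{\N\eta}|\chi(e^{-\eta+i\varphi})|,\qquad
\partial_\eta\ln|\chi(e^{-\eta+i\varphi})|=\re\tr G(e^{-\eta-i\varphi})-\N .
\]
By (\ref{local}), the last logarithm varies by at most $\mathcal E=\N yn^{-1/3}+Cn$ over $y/4\le\eta\le3y/4$. On the contours we thus have
\[
|f_+|\le e^{(t-\N)\rho+\mathcal E},\qquad|f_-|\le e^{t\rho+\N(y-\rho)+\mathcal E}.
\]
The bracket in $F$ is $O(y^{-2})$ there. Since $n=\lceil\delta^{-4}\rceil$, (\ref{ybounds}) gives $2\mathcal E\le|t-\N|y/4$ for large $\N$. The double integral term is therefore at most $Cy^{-2}e^{-|t-\N|y/4}$. This proves (\ref{relax}) for $t\le\N^3$.

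For $t>\N^3$ we have $y\le\N^{-2}$. We then collect the same residues by integrating both variables over the boundary of the union of the discs $|u-\lambda_a|<y/8$. This contour has length $O(\N y)$, and $|v-qu|\ge y/2$ on and inside it. Each linear factor of $\chi(qu)/\chi(u)$ is at most $1+2y/|u-\lambda_a|\le17$ in modulus. By (\ref{count}), at most $Cn$ eigenvalues lie within $1/\N$ of $u$, and the other factors have a bounded product. The same holds for $\chi(v/q)/\chi(v)$. Also $q^t|u/v|^t\le e^{-2ty/3}$. Hence $|e^{-s\Cas}\Phi-\N|\le C\N^2e^{Cn-2ty/3}$, which implies (\ref{relax}). \fin

\subsection{Proof of Theorem 1}
Let $B_s$ be Brownian motion on $U(\N)$ with generator $-\Cas$, started at $1$ and independent of $W$. Put
\[
h(s)=\E\,\Phi(B_sVW)-\min(t,\N)=\E\,(e^{-s\Cas}\Phi)(VW)-\min(t,\N).
\]
We need to bound $h(0)$. Take $k=\lceil(\ln\N)^{D+1}\rceil$, with $D\ge1$. For large $\N$ we have $k\le1/\delta$ and $ks_*\le\N^{-7/4}$.

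For fixed unit vectors $a,b$, the process $a^\dagger B_sb$ has drift at most $\N$ and martingale variation at most $2s$. A union bound over a net of size $e^{C\N}$ gives $\|B_s-1\|\le\N s+C\sqrt{\N s}$ outside an event of probability $e^{-\N}$. For $s\le ks_*$ this bound is below $1/\Omega$. Since $\|X\bullet Y\|\le\|X\|\|Y\|$, the kick $B_sV$ then satisfies (A1) and (A2) with $\Omega/2$ and $\gamma/2$. Apply Theorem 4 conditionally on $B_s$. On the exceptional event use (\ref{key}) and (\ref{pointwise}) with the trivial bounds on $\kappa$ and $\Sigma$. Since $\Omega^{-1/200}=\delta^{10}$,
\[
|h^{(k)}(s)|=\big|\E\,(\Cas^k\Phi)(B_sVW)\big|\le C\N^2(2\delta^{10}T^2)^k\qquad(0\le s\le ks_*).
\]

By Theorems 3(b) and 5, and the bound $|e^{-s\Cas}\Phi|\le\N^2$, we have $|h(js_*)|\le\exp[-(\ln\N)^{D+2}]$ for $1\le j\le k$ and large $\N$. The finite difference $\sum_{j=0}^k(-1)^j\binom kjh(js_*)$ is at most $s_*^k\sup|h^{(k)}|$ in modulus. Therefore
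\[
|h(0)|\le2^k\exp[-(\ln\N)^{D+2}]+C\N^2(2\delta^3)^k\le\exp[-(\ln\N)^D].
\]
All the bounds are uniform in $t$. \fin

\section{Fermions in one and higher dimensions}\label{fermions}
We now prove Theorem 2. A \emph{move} $\un\to\un'$ flips both occupation numbers on a nearest-neighbor bond $\{r,r'\}$. It is a hop if they differ, and a pair move if they agree. Hops are allowed in both cases of the theorem, and pair moves only in case (a).

For each site $p$, the operator $V^\dagger\hat n_pV$ is quadratic in the fermions. Its matrix element for a move is $\pm a_p$, where $a_p$ is the coefficient of the corresponding monomial and the sign depends only on the move. Let $a_p'$ be the same coefficient for the kick $V^T$. We claim that, for almost all couplings and large $L$,
\begin{equation}\label{nondeg}
|a_r|,|a_{r'}|\ge c\quad\text{for allowed moves},\qquad
|a_ra'_{r'}-a_{r'}a'_r|\ge c\quad\text{for hops}.
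\end{equation}
By translation invariance these are finitely many conditions. The Taylor series of the finite-range single-particle evolution shows that the coefficients converge, as $L\to\infty$, to real-analytic functions of the couplings. It suffices to check that the limiting expressions do not vanish identically. To first order, $|a_r|$ and $|a_{r'}|$ equal $|J|$ for hops and $|\Delta|$ for pair moves. For the determinant, set $\Delta=\Delta'=0$ and let $u$ be the single-particle propagator. For the monomial $\hat c_r^\dagger\hat c_{r'}$ we have $a_p=u_{pr}^*u_{pr'}$ and $a_p'=u_{rp}^*u_{r'p}$. The determinant is $|u_{rr}|^2(|u_{rr'}|^2-|u_{r'r}|^2)$. To second order, $u_{r,r+\mu}=iJ(1-g)$ and $u_{r+\mu,r}=iJ(1+g)$, so its leading term is $\mp4J^2g$. This proves (\ref{nondeg}).

\subsection{Spreading}
Two pure fermionic Gaussian states with Majorana covariance matrices $\Gamma,\Gamma'$ obey $|\langle\phi|\phi'\rangle|^4=|\det[(\Gamma+\Gamma')/2]|$ \cite{BGo}. Take $\phi=V|\un\rangle$, and let $\phi'$ be any basis state. Both $\Gamma$ and $\Gamma'$ are orthogonal matrices. The two rows of $(\Gamma+\Gamma')/2$ belonging to site $p$ each have squared norm $\rho_p$ or $1-\rho_p$, where $\rho_p=\langle\un|V^\dagger\hat n_pV|\un\rangle$. Hadamard's inequality gives
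\[
|\langle\phi'|V|\un\rangle|^4\le\prod_p\max(\rho_p,1-\rho_p).
\]
The variance of $V^\dagger\hat n_pV$ in $|\un\rangle$ is $\rho_p(1-\rho_p)$. By (\ref{nondeg}), it is at least $c^2$ whenever an allowed move involves $p$. In case (a) this holds at every site. In case (b) it holds at a number of sites at least proportional to $L^{d-1}$, by the edge-isoperimetric inequality \cite{BL}. Since $\ln\N$ is of order $L^d$, (A1) follows with the stated $\Omega$ for small enough $a$.

\subsection{Gaps}
Let $f$ be a function on the sector, and let $\hat f$ be the corresponding diagonal matrix. For any matrix $Y$ with diagonal $Y_{\rm diag}$,
\begin{equation}\label{comm}
\sum_p\|[\hat n_p,Y]\|_\HS^2\le L^d\big(\|Y\|_\HS^2-\|Y_{\rm diag}\|^2\big).
\end{equation}
For $Y=V\hat fV^\dagger$ we have $Y_{\rm diag}=\M f$. The commutator is unitarily equivalent to $[V^\dagger\hat n_pV,\hat f]$. By (\ref{nondeg}), the left side of (\ref{comm}) is at least
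\[
c\sum_{\un\to\un'}|f(\un)-f(\un')|^2\ge c'L^{-2}\|f-\Pi f\|^2 ,
\]
where the sum is over allowed moves. In case (b), the last inequality is the gap of the symmetric exclusion process, which equals the one-particle gap \cite{CLR}. In case (a), the moves form a random walk on a group $\mathbb Z_2^{L^d-1}$. Each nontrivial character changes sign under at least one bond flip, so the gap is of order one or larger. As $\M$ is doubly stochastic, we conclude that $\|\M-\Pi\|^2\le1-c'L^{-d-2}$.

For $Y=V\hat fV^*$ we have $Y_{\rm diag}=\tilde\M f$, and
\[
V^\dagger[\hat n_p,Y]V^T=V^\dagger\hat n_pV\hat f-\hat f\,V^*\hat n_pV^T .
\]
The matrix element for a move is $\pm[a_pf(\un)-a_p'f(\un')]$. By the determinant condition in (\ref{nondeg}), a hop from $\un$ contributes at least $c|f(\un)|^2$ to the left side of (\ref{comm}). Only the empty and full configurations admit no hop. They occur only in case (a), where a pair move bounds $f$ at each of them in terms of one matrix element and the value at a configuration that admits a hop. Thus the left side is at least $c\|f\|^2$, and $\|\tilde\M\|^2\le1-cL^{-d}$. This proves (A2). \fin

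\section{Conclusion}\label{concl}
For independent uniform phases and a kick satisfying (A1) and (A2), the SFF equals the CUE form factor up to a superpolynomially small error, at every time outside two narrow windows. The conditions involve only the size of the entries of $V$ and the two transfer matrices that appear at leading order in \cite{KPR}. No information on higher diagrams is required, because (\ref{key}) converts one estimate on eigenvectors into control of all orders.

Several questions remain. We have assumed the RPA and have not derived it from few-body interactions. We do not treat $t<\delta\N$, so we do not determine the Thouless time, and we do not describe the rounding of $K(t)$ near $t=\N$. Theorem 2 leaves out the number-conserving chain in one dimension, where configurations with few domain walls defeat our spreading bound. Finally, the theorems do not cover the two classes with time reversal. There, corrections of finite order are predicted away from the two windows as well \cite{KM}, so a statement of a different form is needed.

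\appendix
\section{Proof of Lemma 1}\label{appA}
Put $\Lambda=n_0^{-2/5}$ and $\theta=n_0^{-1/12}$. Stop at level $n_0$, or earlier if an entry of $R(z)$ or $R(z')$ exceeds $\Lambda$. The estimates below hold up to and including the stopping level. They will show that the entries are $\prec n_0^{-1/2}$, so that w.o.p.\ there is no early stop. Before stopping, $|\xi|\le2$. By (\ref{ward}), each row and column of $R$, restricted to the open states, then has squared norm at most $2$. We write $A_n$ for the matrix $A$ at level $n$, and treat the pairs $(z,z)$, $(z,z')$ and $(z',z')$ together. Always $\|A_n\|\le1$.

\subsection{Restriction to a random subset}
Call a matrix on $I_n$ \emph{spread} if its norm is $O(1)$ and all its rows and columns have norm $O(\Lambda)$. The matrices $A_n$ and $\Pi$ are spread. So are adjoints, and fixed sums and products, of spread matrices. Let $n'=(1-\vartheta)n$ with $\vartheta\le\theta$, and put $P=P_{n'}$. If $X,Y$ are spread and determined at level $n$, then
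\begin{equation}\label{sample}
XPY=(1-\vartheta)XY+O_\prec(\Lambda).
\end{equation}
Indeed, suppose that each state is kept independently with probability $1-\vartheta$. The difference of the two sides is then a sum of independent centered matrices of norm $O(\Lambda^2)$, with variations $O(\Lambda^2)$, and Freedman's inequality applies. Conditioning on the most likely size $n'$ multiplies probabilities by at most $n+1$. Applying (\ref{sample}) to $X^\dagger PX$ and then to $XPX^\dagger$ gives $\|PXP\|^2\le(1-\vartheta)^2\|X\|^2+O_\prec(\Lambda)$. Since $\Lambda^{1/2}$ is smaller than $\theta^2$ by a power of $n_0$, w.o.p.
\begin{equation}\label{shrink}
\|PXP\|\le(1-\vartheta)\|X\|+\theta^2 .
\end{equation}

\subsection{Transfer matrices}
Both $S$ and its transpose obey (\ref{step}). Hence $A_{n-1}=P_{n-1}(A_n+Z_n)P_{n-1}$, where
\begin{equation}\label{Z}
(Z_n)_{xy}=\xi\xi'^*A_{xk}A_{ky}+\xi\,S_{xk}S'^*_{xy}S_{ky}+\xi'^*S'^*_{xk}S_{xy}S'^*_{ky}.
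\end{equation}
The first term has rank one. Each of the others is a unitary matrix multiplied on both sides by diagonal matrices of norm at most $\Lambda$. Thus $\|Z_n\|\le C\Lambda^2$. By (\ref{xi}), the conditional mean of $Z_n$ is $n^{-1}[A_n^2+O(\Lambda^2)]$. The conditional means of $Z_nZ_n^\dagger$ and $Z_n^\dagger Z_n$ have norm at most $C\Lambda^2/n$, because $\sum_k|S_{xk}|^2=\sum_k|S_{ky}|^2=1$ and $\|A\|\le1$. Freedman's inequality gives
\[
A_{n'}=P\Big[A_n+\sum_{j=n'+1}^nj^{-1}A_j^2\Big]P+O_\prec(\Lambda).
\]
In particular $A_j=P_jA_nP_j+O(\theta)$ throughout this range. By (\ref{sample}), also $A_j^2=P_jA_n^2P_j+O(\theta)$. Therefore, w.o.p.,
\begin{equation}\label{block}
A_{n'}=PXP+O(\theta^2),\qquad X=A_n+\vartheta A_n^2 .
\end{equation}

If exactly one of $S,S'$ is transposed, replace $\Pi$ by $0$ in the rest of this subsection. Put $\Pi^\perp=1-\Pi$ and
\[
b_n=\|\Pi^\perp A_n\Pi^\perp\|,\qquad h_n=\max\big(\|\Pi A_n\Pi^\perp\|,\|\Pi^\perp A_n\Pi\|\big).
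\]
Initially $A$ is a phase times $\M$, $\tilde\M$ or a transpose of one of them. So $b_\N\le1-\gamma$ and $h_\N=0$. The projector at level $n'$ is $\Pi'=P\Pi P/(1-\vartheta)$. By (\ref{sample}), for any spread $Y$, multiplying $PYP$ by $\Pi'$ on the left or right gives $P\Pi YP$ or $PY\Pi P$, up to $O_\prec(\Lambda)$. Each block of $A_{n'}$ is therefore the restriction of the corresponding block of $X$, up to $O(\theta^2)$. Now (\ref{shrink}) and $\|\Pi A\Pi\|\le1$ give
\begin{equation}
b_{n'}\le b_n-\vartheta(b_n-b_n^2-h_n^2)+C\theta^2,\qquad h_{n'}\le(1+\vartheta b_n)h_n+C\theta^2 .
\end{equation}

Iterate with $\vartheta=\theta$, up to rounding. There are $O(\theta^{-1}\ln\N)$ steps, and intermediate levels are reached by one shorter step. Suppose that $h\le\theta^{1/2}$ so far. While $b\ge1/2$, the difference $1-b$ grows by a factor at least $1+\vartheta/3$ per step, because $\theta=o(\gamma)$. Afterwards $b_{n'}\le(1-\vartheta/2)b_n+C\theta^2$. Hence
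\begin{equation}\label{bsum}
b_n\le\min\big\{1,\ C\gamma^{-C}(n/\N)^{1/3}\big\}+C\theta,\qquad \sum_n\frac{b_n}n\le C\ln\frac2\gamma .
\end{equation}
The recursion for $h$ now gives $h\le C\gamma^{-C}\theta\ln\N\prec\theta$, which justifies the assumption $h\le\theta^{1/2}$ by induction. Since $n_0\le\N^{1/4}$, we have $b_{n_0},h_{n_0}\prec\theta$ if level $n_0$ is reached. These are the operator bounds of the lemma.

\subsection{Entries}
Let $v$ be any row of $R(z)$ restricted to $I_n$, and put $\mu_n=\sum_y|v_y|^4$. In this subsection $A=S\bullet S^*$. It is doubly stochastic, so $\|A-\Pi\|=b_n$. The update $v_y\mapsto v_y+\xi v_kS_{ky}$ gives
\[
\mu_{n-1}-\mu_n\le4\re\Big(\xi v_k\sum_{y\ne k}S_{ky}v_y^*|v_y|^2\Big)
+C\sum_y\big(|v_k|^2A_{ky}|v_y|^2+|v_k|^4A_{ky}^2\big).
\]
The first term is centered and is $O(\Lambda^3)$. By unitarity of $S$, its conditional variance is $O(\Lambda^6/n)$. The second term is $O(\Lambda^4)$, and its conditional mean is at most $Cn^{-1}(b_n\mu_n+n^{-1}+\Lambda^4)$. Its conditional variance is thus also $O(\Lambda^6/n)$. The accumulated martingale part is $\prec\Lambda^3\le1/n_0$, and $\mu_\N\le\Omega^{-2}$. Gronwall's inequality and (\ref{bsum}) give $\mu_n\prec1/n_0$. The same argument applies to columns, and to $z'$.

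Finally, by (\ref{step}), each entry $R_{xy}$ is a martingale that starts at modulus at most $1/\Omega$. Its increments are at most $2\Lambda^2$. By the Cauchy--Schwarz inequality, its conditional variance is at most
\[
4n^{-1}\sum_{k\in I_n}|R_{xk}|^2|R_{ky}|^2\prec(nn_0)^{-1}.
\]
Hence $R_{xy}\prec n_0^{-1/2}$, as required. \fin

\section{Proof of Lemma 2}\label{appB}
Let $j$ be a multiple of four nearest to $m^{1/4}$, and put $n=m+j$. Then $n^2\le\Omega$, so Lemma 1 applies at each level between $m$ and $n^2$.

\subsection{Fourth moments of the scattering matrices}
Let $S^1,\dots,S^4$ be scattering matrices at parameters on the circle, each possibly transposed. Let $A^{ab}=S^a\bullet S^{b*}$, with the scalar $\alpha_{ab}$ defined as in Lemma 1. We claim that at level $n$
\begin{equation}\label{Q}
Q:=\sum_{x,y}S^1_{xy}S^2_{xy}S^{3*}_{xy}S^{4*}_{xy}=\alpha_{13}\alpha_{24}+\alpha_{14}\alpha_{23}+O_\prec(n^{-1/12}).
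\end{equation}

Consider one step at a level $\nu\in(n,n^2]$, where all entries are $\prec\nu^{-1/2}$. The increment $\Delta Q$ has four parts.

(i) Deleting row and column $k$ contributes $O_\prec(\nu^{-1})$, with mean $-2Q/\nu+O_\prec(\nu^{-2})$.

(ii) The terms linear in the $\xi$'s are centered. Up to $O_\prec(\nu^{-3/2})$, each has the form $\xi(S^TYS^T)_{kk}$ or its conjugate, where $Y$ is an entrywise product of three of the matrices or their conjugates. Since $\|Y\|_\HS^2\prec\nu^{-1}$, these terms are $\prec\nu^{-1/2}$ and have variance $\prec\nu^{-2}$.

(iii) The quadratic terms are $\prec\nu^{-1}$. By (\ref{xi}), their mean is
\[
\nu^{-1}\sum_{a\in\{1,2\}}\sum_{b\in\{3,4\}}\tr\big[(A^{ab})^2(A^{a'b'})^T\big]+O_\prec(\nu^{-2}),
\]
where $a',b'$ are the complementary indices. The differences $A-\alpha\Pi$ have operator norm $\prec\nu^{-1/12}$ and Hilbert--Schmidt norm $\prec1$. So each trace equals $\alpha_{ab}^2\alpha_{a'b'}+O_\prec(\nu^{-1/12})$.

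(iv) The remaining terms are $\prec\nu^{-3/2}$.

Next consider $\nu\alpha=\sum_{x,y}A_{xy}$. Its increment consists of minus a row sum and a column sum of $A$, the entry $A_{kk}$, and the sum of (\ref{Z}) over $x,y\ne k$. Each of these is $O(1)$ by unitarity. Their total mean is $-2\alpha+\nu^{-1}\sum_{x,y}(A^2)_{xy}+O_\prec(\nu^{-1})$. Thus $\Delta\alpha=O(\nu^{-1})$ and
\[
\E\,\Delta\alpha=\nu^{-1}(\alpha^2-\alpha)+O_\prec(\nu^{-13/12}).
\]
For $E=Q-\alpha_{13}\alpha_{24}-\alpha_{14}\alpha_{23}$, the cubic terms in the $\alpha$'s cancel, and we obtain
\[
\E\,\Delta E=-2E/\nu+O_\prec(\nu^{-13/12}),\qquad \Delta E\prec\nu^{-1/2},\qquad \E|\Delta E|^2\prec\nu^{-2}.
\]
At level $n^2$ we have $E\prec1$. Solving the linear recursion damps this initial value by $O(n^{-2})$. The drift errors sum to $O_\prec(n^{-1/12})$, and the martingale part is $\prec n^{-1/2}$. This proves (\ref{Q}).

\subsection{Reduction to the scattering matrices}
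Let $H^i=\Psi_i\Psi_i^\dagger$, which is given by (\ref{ward}) at level $m$. Then
\[
\|\Theta\|_\HS^2=\N^{-4}\tr\big[\K(H^1\otimes H^2)\K(H^3\otimes H^4)\big].
\]
For states $x_1,\dots,x_4$, abbreviate $H^i_{x_ax_b}$ to $H^i_{ab}$. Expanding $\K$ shows that $\|\Theta\|_\HS^2$ is, up to $O_\prec(\N^{-1})$, the average over all quadruples of
\begin{align}
\mathsf p={}&H^1_{12}H^2_{12}H^3_{21}H^4_{21}
+\sum_{(b,b')=(3,4),(4,3)}\Big[H^1_{12}H^b_{21}H^2_{34}H^{b'}_{43}-2\re\big(H^1_{12}H^b_{21}H^2_{13}H^{b'}_{31}\big)\Big]\notag\\
&+2\re\big(H^1_{12}H^3_{23}H^2_{34}H^4_{41}\big).\label{poly}
\end{align}
All entries of the $H^i$ are $\prec1$. We may therefore restrict to distinct closed states, at a cost $O_\prec(m/\N)$. For such states
\begin{equation}\label{Hxy}
H_{xy}=R_{xy}w_y+w_x^*R_{yx}^*,
\end{equation}
and so $\mathsf p\prec m^{-2}$.

Divide the $j$ states closed between levels $n$ and $m$ into consecutive quadruples, and let $\hat{\mathsf p}$ be the mean of $\mathsf p$ over them. We evaluate $\hat{\mathsf p}$ in two ways. First, given $W$ and $I_m$, the matrices $H^i$ are fixed, and these states are a uniform sample of the closed states without replacement. The conditional mean of each successive term differs from the full average by $O_\prec(m^{-2}j/\N)$. Freedman's inequality gives
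\[
\hat{\mathsf p}=\|\Theta\|_\HS^2+O_\prec(m^{-2-1/8}).
\]
Second, replace $R_m$ by $R_n$ in (\ref{Hxy}). By (\ref{step}), each entry changes by $O_\prec(j/m)$, so $\hat{\mathsf p}$ changes by $O_\prec(m^{-2-1/4})$. Given the history at level $n$, the sample is uniform in $I_n$ and carries fresh phases. The same concentration argument gives $\hat{\mathsf p}=\bar{\mathsf p}+O_\prec(m^{-2-1/8})$. Here $\bar{\mathsf p}$ is obtained by putting $H^i_{xy}=S^i_{xy}w_y+w_x^*S^{i*}_{yx}$ in (\ref{poly}), with $S^i=S_n(z_i)$, averaging over four independent phases, and then averaging over $I_n^4$. Including quadruples with repeated states in this last average costs only $O_\prec(m^{-3})$.

\subsection{Cancellation}
Put $q_{ab}=2\re\alpha_{ab}$ and $\mathsf w=n^{-2}(q_{13}q_{24}+q_{14}q_{23})$. The phase average of the first term of (\ref{poly}) has six terms. Summed over $x_1,x_2$, two of them give $Q+Q^*$. The other four are sums of the form (\ref{Q}) for the matrices $S^a,(S^{b'})^T,S^b,(S^{a'})^T$, in that order, with $a\in\{1,2\}$ and $b\in\{3,4\}$. By Lemma 1 and (\ref{Q}), each of these is $\alpha_{ab}\alpha_{a'b'}^*+O_\prec(n^{-1/12})$. The first term of (\ref{poly}) therefore contributes $\mathsf w+O_\prec(n^{-2-1/12})$.

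The average of $H^a_{xy}H^b_{yx}$ over $w_y$ is $A^{ab}_{xy}+A^{ab*}_{yx}$. By Lemma 1, its average over $y$ is $q_{ab}/n$, with an error whose root mean square over $x$ is $\prec n^{-13/12}$. The sum over $(b,b')$ in (\ref{poly}) thus contributes $\mathsf w-2\mathsf w+O_\prec(n^{-2-1/12})$.

In the last term of (\ref{poly}), the phase average leaves two alternating products around the cycle. Their sums over the four states are traces of products of unitary matrices, such as $\tr(S^1S^{3\dagger}S^2S^{4\dagger})$. This term contributes $O(n^{-3})$.

The multiples of $\mathsf w$ cancel. Hence $\bar{\mathsf p}\prec m^{-2-1/12}$, which proves Lemma 2. \fin

\end{document}
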